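# On the worst-case sample size of the $l_{1-2}$ model for correlated Gaussian measurements at sublinear sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Guo and Hu proved that the $l_{1-2}$ model stably recovers all $s$-sparse vectors in $\mathbb R^p$ from $93312\,\kappa s\log p$ correlated Gaussian measurements. Here $\kappa$ bounds the ratio of the largest variance to the smallest eigenvalue of the covariance matrix. We determine how far this number can be lowered when $p\to\infty$ and $2\le s=o(p)$, with no restriction on $\kappa$. Above an explicit threshold, the global minimizers are uniformly stable for every such covariance matrix. Below it, recovery fails for a design built from groups of correlated columns. We also find the corresponding threshold of basis pursuit. For fixed $s$ and $\kappa$ the $l_{1-2}$ model has a strictly smaller leading constant, but it never saves more than a fraction $1/s$ of the worst-case sample size.

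**MR Subject Classification:** 94A12, 90C26, 60G15.

**Keywords:** compressed sensing, non-convex, correlated Gaussian matrix, sparse approximation property, sharp threshold.

## §1 Introduction

A basic question in compressed sensing is how many measurements a given reconstruction method needs. One observes
$$y=X\beta^*+z,\qquad \|z\|_2\le\varepsilon, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ and $\beta^*$ is close to an $s$-sparse vector. Basis pursuit minimizes $\|\beta\|_1$ subject to $\|X\beta-y\|_2\le\varepsilon$. The $l_{1-2}$ model [12, 19] is
$$\min_{\beta\in\mathbb R^p}\ R(\beta):=\|\beta\|_1-\|\beta\|_2\quad\text{subject to}\quad\|X\beta-y\|_2\le\varepsilon. \tag{1.2}$$
In experiments it does particularly well when the columns of $X$ are highly correlated.

This led Shen, Guo and Hu [14] to study (1.2) for $X=X_\Sigma/\sqrt n$, where $X_\Sigma$ has independent $\mathcal N(0,\Sigma)$ rows. Let $\rho_1^2(\Sigma)>0$ be the smallest eigenvalue of $\Sigma$ and $\rho_2^2(\Sigma)$ its largest diagonal entry, and put
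$$\mathcal C_\kappa=\{\Sigma:\ \rho_2^2(\Sigma)\le\kappa\rho_1^2(\Sigma)\},\qquad\kappa\ge1 .$$
In this notation, [14, Theorem 7] gives stable recovery for $\Sigma\in\mathcal C_\kappa$ and $s\ge2$ when
$$n>93312\,\kappa s\log p. \tag{1.3}$$
The event used in their proof does not depend on $\beta^*$, so the guarantee is uniform. It does not distinguish (1.2) from basis pursuit, and no lower bound accompanies it.

We find the optimal replacement for (1.3). Let $\gamma\sim\mathcal N(0,1)$, and define
$$F(\tau)=\mathbb E(|\gamma|-\tau)_+^2,\qquad \Psi(x)=\min_{\tau\ge0}\{x\tau^2+F(\tau)\}\quad(x>0).$$
The function $\phi(t)=t-1-\log t$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Hence, for $r\ge1$ and $k\ge0$,
$$\Gamma_{r,k}(c)=c\,e^{-k/c}\,\phi^{-1}(r/c)$$
increases from $0$ to $\infty$ on $c>0$. Define $c_{1-2}$ and $c_1$ by
$$\Gamma_{s-1,1}(c_{1-2})=\kappa(s-1),\qquad\Gamma_{s,0}(c_1)=\kappa s, \tag{1.4}$$
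and set
$$N_{1-2}=p\,\Psi(c_{1-2}/p),\qquad N_1=p\,\Psi(c_1/p). \tag{1.5}$$

Suppose that $2\le s=o(p)$, and fix $\eta\in(0,1)$. We prove that $(1+\eta)N_{1-2}$ measurements make (1.2) uniformly stable for every $\Sigma\in\mathcal C_\kappa$ (Theorem 8). For one explicit $\Sigma\in\mathcal C_\kappa$, $(1-\eta)N_{1-2}$ measurements do not suffice, even without noise (Theorem 11). The number $N_1$ plays the same role for basis pursuit. The formulas have the following consequences.

* If $\kappa s=o(p)$, then $N_{1-2}\sim2c_{1-2}\log(p/(\kappa s))$. If $\kappa s/p\to\infty$, then $N_{1-2}\sim p$.
* If $\kappa\to\infty$, then $c_{1-2}\sim\kappa(s-1)$ and $c_1\sim\kappa s$. Thus the factor $\kappa$ in (1.3) is necessary, and for fixed $s$ the term $-\|\beta\|_2$ is worth exactly one nonzero entry.
* We always have $(1-1/s)N_1\le N_{1-2}\le N_1$. For fixed $s$ and $\kappa$, the ratio $N_{1-2}/N_1$ tends to $c_{1-2}/c_1<1$.
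* The class $\mathcal C_1$ consists of the multiples of the identity. For $\kappa=1$ and $s=2$ the two thresholds are approximately $6.61\log p$ and $10.87\log p$.

These results concern global minimizers, uniform recovery and the least favorable covariance. A particular covariance may need fewer measurements, and we do not treat $s$ proportional to $p$.

For correlated Gaussian matrices, restricted eigenvalue estimates [2, 13] give sufficient sample sizes up to constant factors. Ill-conditioned designs on which $l_1$ methods need many samples are constructed in [11]. The papers [5, 10] describe the Lasso precisely for a given covariance and signal in the proportional regime. For $\Sigma=I$, Donoho and Tanner [7] found the sufficient constant $2e$ for uniform recovery by basis pursuit, which agrees with the value $c_1=es$ at $\kappa=1$. At fixed sparsity, an explicit sufficient constant is derived from the restricted isometry property in [6]. For (1.2), Tran and Webster [18] showed that uniform exact recovery by basis pursuit implies uniform exact recovery by the $l_{1-2}$ model, and a necessary and sufficient recovery condition is given in [3]. These works do not give the sharp sample size for uniform recovery by (1.2), even for $\Sigma=I$.

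Section 2 shows that (1.2) can fail in only two ways and compares their costs. Section 3 contains Gaussian estimates valid for every covariance matrix. The upper bound is proved in Section 4 and the lower bound in Section 5.

## §2 The $l_{1-2}$ penalty

Throughout, $p\to\infty$ and $\eta\in(0,1)$ is fixed, while $s$, $\kappa$, $n$ and $\Sigma$ may depend on $p$. "With high probability" means with probability tending to one. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere.

On the nonnegative orthant, the partial derivatives $1-v_j/\|v\|_2$ of $R$ lie in $[0,1]$. Therefore $R(v)$ is nondecreasing in each $|v_j|$, and
$$|R(v)-R(v')|\le\|v-v'\|_1. \tag{2.1}$$

**Lemma 1.** *If $U$ indexes $k\ge1$ largest entries of $v$ in modulus, then $\|v_{U^c}\|_1\le\frac{2k}{2k-1}R(v)$.*

*Proof.* Let $\mu=\min_{j\in U}|v_j|$, and obtain $v'$ by reducing the entries in $U$ to modulus $\mu$. Then $\|v'\|_1=k\mu+\|v_{U^c}\|_1$ and
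$$\|v'\|_2\le\sqrt{\mu\|v'\|_1}\le\frac{\|v'\|_1}{2k}+\frac{k\mu}2 .$$
Hence $R(v)\ge R(v')\ge(1-\frac1{2k})\|v_{U^c}\|_1+\frac{k-1}2\mu$. □

The next lemma finds the worst signal for a given perturbation $h$.

**Lemma 2.** *For every $h\in\mathbb R^p$ and every nonempty $S$,*
$$\inf_{\operatorname{supp}\beta\subset S}\{R(\beta+h)-R(\beta)\}=\min\Big\{R(h_{S^c})-R(h_S),\ \ \|h_{S^c}\|_1-\|h_S\|_1+\min_{j\in S}|h_j|\Big\}. \tag{2.2}$$

*Proof.* Let $\mu=\min_{j\in S}|h_j|$ be attained at $j_0$. The choice $\beta=-h_S$ gives the first value. The choice $\beta=-h_S+Ke_{j_0}$ gives the second as $K\to\infty$.

For the reverse inequality, let $x=|\beta+h_S|$ entrywise, and put $\xi=\|x\|_2$, $A=\|h_S\|_2$ and $B=\|h_{S^c}\|_2$. We have $R(\beta)\le R(x+|h_S|)$ and $\langle x,|h_S|\rangle\ge\mu\xi$. It follows that
$$R(\beta+h)-R(\beta)\ge\|h_{S^c}\|_1-\|h_S\|_1+\sqrt{\xi^2+2\mu\xi+A^2}-\sqrt{\xi^2+B^2}.$$
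It remains to show that the difference of the square roots is at least $d=\min\{A-B,\mu\}$. If $d<0$, then $d=A-B$, and the claim follows from $\sqrt{\xi^2+B^2}\le\sqrt{\xi^2+A^2}+B-A$. If $d\ge0$, then
$$\big(\sqrt{\xi^2+B^2}+d\big)^2\le\xi^2+2d\xi+(B+d)^2\le\xi^2+2\mu\xi+A^2. \qquad\square$$

The second value in (2.2) describes basis pursuit at sparsity $s-1$ with one unpenalized coordinate. It accounts for the indices $(s-1,1)$ in (1.4). The following inequality will show that the first value never requires more measurements. Put
$$\ell=\lceil\sqrt s\,\rceil,\qquad L_s=\frac{2\ell}{2\ell-1}(\sqrt s-1).$$

**Lemma 3.** *For $s\ge2$ and $\kappa\ge1$ we have $c_{1-2}\ge s$ and*
$$\kappa L_s^2\le\Gamma_{s,\ell}(c_{1-2}). \tag{2.3}$$
*Moreover, $\kappa s\le c_1\le e\kappa s$ and $(1-1/s)c_1<c_{1-2}<c_1$.*

*Proof.* Write $m=s-1$, $c=c_{1-2}$, $t=\phi^{-1}(m/c)$ and $\tilde t=\phi^{-1}(s/c)$. By (1.4), $ct\ge m=c\phi(t)$, so $t\ge1/e$. Convexity gives $\phi(t)\le(1-t)/(e-1)$ on $[1/e,1]$. Thus $c(1-t)\ge(e-1)m$, and $c\ge em\ge s$. Furthermore,
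$$\frac1c=\phi(\tilde t)-\phi(t)=\int_{\tilde t}^t\frac{1-u}u\,du\ge(1-t)\log\frac t{\tilde t}.$$
Dividing (2.3) by the first equation of (1.4) and taking logarithms, we see that it suffices to prove
$$\frac2{2\ell-1}+\frac{\ell-1}{em}+\frac1{(e-1)m}\le\log\frac{\sqrt s+1}{\sqrt s-1}.$$
For $s=2,3,4$ the left side is below $1.62$, $1.15$, $0.99$, and the right side is above $1.76$, $1.31$, $1.09$, respectively. For $s\ge5$ we have $\ell\ge3$ and $\ell-1\le\sqrt m$. The left side is then at most $(1.2+0.42+0.33)/\sqrt s$, and the right side is at least $2/\sqrt s$.

The bounds on $c_1$ follow from $\phi^{-1}\le1$ and $\phi^{-1}(1/e)=1/e$. Finally,
$$\Gamma_{s-1,1}\big((1-1/s)c_1\big)<\kappa(s-1)<e^{-1/s}\kappa s<\Gamma_{s-1,1}(c_1). \qquad\square$$

We close the section with some asymptotics. The function $\Psi$ is nondecreasing and tends to $1$ at infinity. It satisfies
$$\Psi(\lambda x)\le\lambda\Psi(x)\quad(\lambda\ge1),\qquad\Psi(x)\sim2x\log(1/x)\quad(x\to0). \tag{2.4}$$
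For the last relation, use $F(\tau)\le e^{-\tau^2/2}$ and $\log F(\tau)\sim-\tau^2/2$. The choice $\tau^2=2\log(1/x)$ gives the upper bound. For the lower bound, if $\tau^2\le2\nu\log(1/x)$ with fixed $\nu<1$, then $F(\tau)\ge x^{\nu+o(1)}$. The consequences listed in Section 1 follow from (1.4), (2.4) and Lemma 3.

Now consider sequences with
$$1\le r=o(p),\qquad0\le k\le\sqrt r+1,\qquad c\ge r,\qquad N=p\Psi(c/p), \tag{2.5}$$
where $r$ and $k$ are integers. Our limit statements can be checked along subsequences. We may therefore assume that either $r\to\infty$ or $(r,k)$ is constant, and that
$$r/c\to a,\qquad k/c\to b,\qquad 0\le b\le2a\le2 .$$
Put $t_0=\phi^{-1}(a)$ and $t_1=e^{-b}t_0$. Then
$$\Gamma_{r,k}(c)\sim t_1c,\qquad2r\log(p/r)=(a+o(1))N,\qquad2k\log p=(b+o(1))N. \tag{2.6}$$
The second relation follows directly from (2.4) when $a>0$. When $a=0$, use $N\ge p\Psi(Kr/p)\sim2Kr\log(p/r)$ for every fixed $K$. The third relation follows from the second if $(r,k)$ is constant. If $r\to\infty$, then $b=0$ and $k\log p=o(r\log(p/r))$, so it holds again. In particular, $r+k=o(N)$.

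## §3 Gaussian Width

Below, $g$, $g'$ and $G$ denote independent standard Gaussian vectors and matrices, also independent of $\gamma$. For a compact subset $\mathcal T$ of a unit sphere, let $w(\mathcal T)=\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle$. We use two classical tools.

The first is Gaussian concentration [4]. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2/2}$ for all real $\lambda$. If $0$ is a median of $f(g)$, then $\mathbb P(f(g)>\tau)\le\mathbb P(\gamma>\tau)$ for $\tau>0$.

The second is Gordon's comparison theorem [9]. For compact subsets $\mathcal T,\mathcal U$ of unit spheres and all real $x$,
$$\mathbb P\Big(\min_{v\in\mathcal T}\max_{u\in\mathcal U}\langle u,Gv\rangle+\gamma\ge x\Big)\ge\mathbb P\Big(\max_{u\in\mathcal U}\langle g',u\rangle-\max_{v\in\mathcal T}\langle g,v\rangle\ge x\Big). \tag{3.1}$$

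The next lemma removes the correlations. Its proof uses Stein's formula as in the computation of the degrees of freedom of the Lasso [20]. We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$.

**Lemma 4.** *Let $v_1,\dots,v_q$ be a basis of $\mathbb R^q$ with $\|v_j\|_2\le1$. For $\tau>0$ let $K_\tau=\{x:|\langle v_j,x\rangle|\le\tau\text{ for all }j\}$. Then $\mathbb E\|g-\Pi_{K_\tau}g\|_2^2\le qF(\tau)$.*

*Proof.* Write $Z_\tau(g)=g-\Pi_{K_\tau}g=\sum_ja_j(g)v_j$. The map $Z_\tau$ is 1-Lipschitz, and $\nabla a_j=0$ almost everywhere on $\{a_j=0\}$. So its Jacobian has norm at most one and rank at most $\#\{j:a_j\ne0\}$. Stein's formula gives
$$\mathbb E\langle g,Z_\tau(g)\rangle=\mathbb E\operatorname{div}Z_\tau(g)\le\sum_j\mathbb P(a_j(g)\ne0).$$

Let $K^j$ be $K_\tau$ without its $j$-th constraint, and put $f_j(g)=\langle v_j,\Pi_{K^j}g\rangle$. If $|f_j(g)|\le\tau$, then $\Pi_{K_\tau}g=\Pi_{K^j}g$. In that case $Z_\tau(g)$ lies in the span of the $v_i$ with $i\ne j$, so $a_j(g)=0$. The function $f_j$ is odd and 1-Lipschitz. Therefore $\mathbb P(a_j(g)\ne0)\le\mathbb P(|\gamma|>\tau)$.

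Next, $\tau^{-2}\|Z_\tau(g)\|_2^2=\operatorname{dist}^2(g/\tau,K_1)$ vanishes for large $\tau$. Its derivative in $\tau$ is $-2\tau^{-3}\langle g,Z_\tau(g)\rangle\le0$. Hence
$$\mathbb E\|Z_\tau(g)\|_2^2=2\tau^2\int_\tau^\infty\frac{\mathbb E\langle g,Z_x(g)\rangle}{x^3}\,dx\le2q\tau^2\int_\tau^\infty\frac{\mathbb P(|\gamma|>x)}{x^3}\,dx .$$
For $q=1$ and $v_1=1$ every step is an equality. Thus the right side equals $qF(\tau)$. □

We combine this with the duality bound for Gaussian widths used in [1, 15].

**Lemma 5.** *Let $\Sigma$ be positive definite, with $\Sigma_{jj}\le\kappa$ for $j\notin A$. Let $u$ be a unit vector supported in $A$ with $u^{\mathsf T}\Sigma^{-1}u\le\alpha^{-2}$. For $L>0$, let $\mathcal T$ be the set of unit vectors $\Sigma^{1/2}h$ with $\|h_{A^c}\|_1\le L\langle u,h\rangle$. Then*
$$w(\mathcal T)^2\le\#A+p\,\Psi\Big(\frac{\kappa L^2}{\alpha^2p}\Big).$$

*Proof.* Put $v_j=\Sigma^{1/2}e_j$, $V=\{v_j:j\in A\}^\perp$ and
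$$K=\{x\in V:\ |\langle v_j,x\rangle|\le\tau\sqrt\kappa\text{ for }j\notin A\}.$$
Let $Z=g-\Pi_Kg$. By symmetry, $\mathbb EZ=0$. Lemma 4, applied in $V$ to the projections of the vectors $v_j/\sqrt\kappa$ with $j\notin A$, gives $\mathbb E\|Z\|_2^2\le\#A+pF(\tau)$.

For $v=\Sigma^{1/2}h\in\mathcal T$,
$$\langle g,v\rangle\le\langle Z,v\rangle+\tau\sqrt\kappa\,\|h_{A^c}\|_1\le\langle Z+\tau\sqrt\kappa L\,\Sigma^{-1/2}u,\ v\rangle .$$
It follows that $w(\mathcal T)^2\le\mathbb E\|Z\|_2^2+\tau^2\kappa L^2/\alpha^2$. Now minimize over $\tau$. □

The usual concentration bound for $\min_{v\in\mathcal T}\|Gv\|_2$ is too weak for a sharp union bound. We use instead the exponential form of (3.1), following Stojnic [16].

**Lemma 6.** *Let $G$ have $n$ rows, let $0<t<1$, and put $I=n\phi(t)/2$. Then*
$$\mathbb P\Big(\min_{v\in\mathcal T}\|Gv\|_2\le\sqrt{nt}-w(\mathcal T)\Big)\le e(1+I)e^{-I}.$$

*Proof.* Let $\mu$ be the minimum, $\chi=\|g'\|_2$ and $x_0=\sqrt{nt}$. For $\lambda>0$, (3.1) and concentration give
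$$e^{\lambda^2/2}\,\mathbb Ee^{-\lambda\mu}\le e^{\lambda w(\mathcal T)+\lambda^2/2}\,\mathbb Ee^{-\lambda\chi}.$$
By Markov's inequality, the probability in question is at most $\mathbb Ee^{-\lambda(\chi-x_0)}$.

Chernoff's bound states that $\mathbb P(\chi\le x)\le e^{-J(x)}$, where $J(x)=\frac n2\phi(x^2/n)$ for $0<x\le\sqrt n$ and $J(x)=0$ for larger $x$. The function $J$ is convex. Hence $J(x)\ge I-\nu(x-x_0)$ with $\nu=-J'(x_0)>0$. So $Y=e^{I-\nu(\chi-x_0)}$ satisfies $\mathbb P(Y\ge x)\le1/x$ for $x>0$, and $\mathbb EY^\omega\le1/(1-\omega)$ for $0<\omega<1$. Taking $\omega=I/(1+I)$ and $\lambda=\omega\nu$ bounds the probability by $(1+I)e^{-\omega I}\le e(1+I)e^{-I}$. □

## §4 Sparse Approximation Property

The argument in [14] rests on the sparse approximation property of [17]. We need a version that leaves $k$ coordinates free. We say that $X$ has the property $\mathrm{SAP}(r,k,L,\delta)$ if $\|Xh\|_2\ge\delta\|h\|_2$ whenever
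$$\|h_{(T\cup U)^c}\|_1\le L\|h_T\|_2\quad\text{for some disjoint }T,U\text{ with }\#T=r,\ \#U=k. \tag{4.1}$$

A direct union bound over the pairs $(T,U)$ gives too large a constant at fixed $s$ and $\kappa$. The reason is that an unusually short combination of the columns in $T$ is counted again for every $U$. We exclude short combinations first, and then treat $U$ by a change of measure.

**Proposition 7.** *Let $\theta=\eta/20$. There is $\delta>0$, depending only on $\eta$, with the following property. Assume (2.5), and suppose that*
$$\Sigma\succeq I_p,\qquad\max_j\Sigma_{jj}\le\kappa,\qquad0<\kappa L^2\le\Gamma_{r,k}(c),\qquad n\ge(1+\eta)N,$$
*where $L>0$. Then $X$ has $\mathrm{SAP}(r,k,(1+\theta)L,\delta)$ with high probability.*

*Proof.* Use $a,b,t_0,t_1$ from Section 2, and set
$$t=(1-\theta)t_0,\qquad t'=(1-\theta)t_1,\qquad L'=\frac{1+\theta}{1-\theta}L .$$
Let $\alpha=1$ if $b=0$, and $\alpha=\theta^{-1/2}$ if $b>0$.

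For each $T$, take a $\theta$-net of the unit sphere of $\mathbb R^T$ with at most $(3/\theta)^r$ points. If $h$ satisfies (4.1) with constant $(1+\theta)L$, then some point $u$ of the net satisfies
$$\|h_{(T\cup U)^c}\|_1\le L'\langle u,h\rangle. \tag{4.2}$$
By (2.6), the number of pairs $(T,u)$ is at most
$$\Big(\frac{3ep}{\theta r}\Big)^r=e^{aN/2+o(N)}. \tag{4.3}$$
Fix such a pair. Let $E_U$ be the event that $\|Xh\|_2<\delta\|h\|_2$ for some $h$ satisfying (4.2).

Since $\Sigma\succeq uu^{\mathsf T}$, we can write $X_\Sigma=\zeta u^{\mathsf T}+X'$. Here $\zeta\sim\mathcal N(0,I_n)$ is independent of $X'$, whose rows are independent $\mathcal N(0,\Sigma-uu^{\mathsf T})$ vectors. Let $\widetilde{\mathbb P}$ be the law obtained by changing the distribution of $\zeta$ to $\mathcal N(0,\alpha^2I_n)$. Under $\widetilde{\mathbb P}$, the rows of $X_\Sigma$ have covariance
$$\widetilde\Sigma=\Sigma+(\alpha^2-1)uu^{\mathsf T}\succeq I_p+(\alpha^2-1)uu^{\mathsf T}.$$
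In particular $u^{\mathsf T}\widetilde\Sigma^{-1}u\le\alpha^{-2}$, and the diagonal entries outside $T$ are unchanged.

Apply Lemma 5 to $\widetilde\Sigma$, $A=T\cup U$ and $L'$. The resulting set $\mathcal T$ satisfies
$$w(\mathcal T)^2\le\Big(\frac{(1+\theta)^2t_1}{(1-\theta)^2\alpha^2}+o(1)\Big)N .$$
Indeed, if $a>0$, then $c=o(p)$ and we use the second part of (2.4). If $a=0$, then $t_1=\alpha=1$ and we use the first part. Consequently,
$$\frac{\sqrt{t'}}\alpha-\frac{w(\mathcal T)}{\sqrt n}\ge\frac{\sqrt{t_1}}\alpha\Big(\sqrt{1-\theta}-\frac{1+\theta}{(1-\theta)\sqrt{1+\eta}}\Big)-o(1).$$
The bracket is positive, and $t_1/\alpha^2\ge\theta e^{-2}\phi^{-1}(1)$. We can thus choose $\delta=\delta(\eta)>0$ below the right side for all large $p$.

Since $\|h\|_2\le\|\widetilde\Sigma^{1/2}h\|_2$, Lemma 6 yields, uniformly in $T,u,U$,
$$\widetilde{\mathbb P}(E_U)\le\exp\Big(-\frac n2\phi(t'/\alpha^2)+o(n)\Big).$$
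The likelihood ratio is $d\mathbb P/d\widetilde{\mathbb P}=\alpha^n\exp(-\frac12(1-\alpha^{-2})\|\zeta\|_2^2)$. Therefore
$$\mathbb P\big(E_U,\ \|\zeta\|_2^2\ge nt\big)\le\exp\Big(-\frac n2\Big[\phi(t)+\log\frac t{t'}-\frac{t-t'}{\alpha^2}\Big]+o(n)\Big).$$
Here $\log(t/t')=b$ and $(t-t')/\alpha^2\le\theta b$. There are at most $p^k=e^{bN/2+o(N)}$ sets $U$, and $(1-\theta)n\ge N$. Also $\mathbb P(\|\zeta\|_2^2<nt)\le e^{-n\phi(t)/2}$. Together these bounds give
$$\mathbb P\Big(\bigcup_UE_U\Big)\le e^{-n\phi(t)/2+o(n)}.$$

Finally, $\phi(t)=a-\theta t_0-\log(1-\theta)\ge a+\theta^2/2$. Multiplying by (4.3), we bound the total failure probability by $\exp(-\theta^2n/4+o(n))$. □

We can now replace (1.3). Let $\beta_s^*$ be a best $s$-sparse approximation of $\beta^*$.

**Theorem 8.** *Let $2\le s=o(p)$, $\kappa\ge1$, $\Sigma\in\mathcal C_\kappa$ and $n\ge(1+\eta)N_{1-2}$. With high probability the following holds simultaneously for all $\beta^*$, $z$ and $\varepsilon$ in (1.1). Every minimizer $\hat\beta$ of (1.2) satisfies*
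$$\|\hat\beta-\beta^*\|_2\le C_\eta\Big(\frac\varepsilon{\rho_1(\Sigma)}+\frac{\|\beta^*-\beta^*_s\|_1}{\sqrt s}\Big), \tag{4.4}$$
*where $C_\eta$ depends only on $\eta$. The same statement holds for basis pursuit when $n\ge(1+\eta)N_1$.*

*Proof.* By scaling we may assume $\rho_1(\Sigma)=1$. In view of (1.4) and Lemma 3, Proposition 7 applies with $c=c_{1-2}$ to both triples
$$(r,k,L)=(s-1,\,1,\,\sqrt{s-1})\qquad\text{and}\qquad(r,k,L)=(s,\,\ell,\,L_s). \tag{4.5}$$
Assume that $X$ has the two resulting properties.

Let $h=\hat\beta-\beta^*$, so that $\|Xh\|_2\le2\varepsilon$. If $\|Xh\|_2\ge\delta\|h\|_2$, then (4.4) follows. Otherwise, for each triple in (4.5) and all disjoint $T,U$ of sizes $r,k$,
$$\|h_{(T\cup U)^c}\|_1>(1+\theta)L\|h_T\|_2. \tag{4.6}$$

Let $S$ index $s$ largest entries of $\beta^*$ in modulus, and put $\sigma=\|\beta^*_{S^c}\|_1$. From $R(\hat\beta)\le R(\beta^*)$ and (2.1) we get $R(\beta_S^*+h)-R(\beta_S^*)\le2\sigma$. So one of the two values in (2.2) is at most $2\sigma$.

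*Case 1. The second value is at most $2\sigma$.* Let $U$ consist of one index of $S$ at which $|h_j|$ is smallest. Put $T=S\setminus U$, and use the first triple.

*Case 2. The first value is at most $2\sigma$.* Then $R(h_{S^c})\le(\sqrt s-1)\|h_S\|_2+2\sigma$. Put $T=S$, and let $U\subset S^c$ index $\ell$ largest entries of $h_{S^c}$. Use the second triple and Lemma 1.

In both cases $L\ge\sqrt s/4$, $\#U\le s$, and
$$\|h_{(T\cup U)^c}\|_1\le L\|h_T\|_2+3\sigma. \tag{4.7}$$
Comparison with (4.6) gives $L\|h_T\|_2\le3\sigma/\theta$. Hence
$$\|h_{U^c}\|_1\le(\sqrt s+L)\|h_T\|_2+3\sigma\le B:=18\sigma/\theta .$$

Now take $(r,k)=(s-1,1)$. Let $T'$ index the $r$ largest entries of $h$, and $U'$ the next $k$. Since $\#U\le r+k$, (4.6) gives
$$\sqrt r\,\|h_{T'}\|_2\le\|h_{(T'\cup U')^c}\|_1\le B .$$
Every entry outside $T'$ therefore has modulus at most $B/r$. Each of the three parts $T'$, $U'$ and $(T'\cup U')^c$ contributes at most $B^2/r$ to $\|h\|_2^2$. Thus $\|h\|_2^2\le6B^2/s$, which proves (4.4).

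For basis pursuit, apply Proposition 7 with $c=c_1$ to the triple $(s,0,\sqrt s)$. Minimality gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma$, so (4.7) holds with $T=S$ and $U=\emptyset$. The remaining steps are the same, with $(r,k)=(s,0)$. □

## §5 The lower bound

In this section $(r,k,c)=(s-1,1,c_{1-2})$ for the $l_{1-2}$ model, and $(r,k,c)=(s,0,c_1)$ for basis pursuit. In both cases $r+k=s$ and $\Gamma_{r,k}(c)=\kappa r$.

**Example 1.** *Let $M=\lfloor(p/s)/\log(p/s)\rfloor$ and $q=p-sM$. The first $rM$ columns of $X_\Sigma$ form $r$ groups of size $M$. For $r\ge2$, column $j$ of group $i$ is*
$$g_{ij}+\sqrt{\kappa-1}\,\Big(\cos\frac{2\pi i}r\,\zeta_1+\sin\frac{2\pi i}r\,\zeta_2\Big).$$
*For $r=1$ it is $g_{1j}$. The vectors $g_{ij},\zeta_1,\zeta_2$ are independent and $\mathcal N(0,I_n)$. The other columns are $\mathcal N(0,\kappa I_n)$, independent of each other and of the groups. We call $kM$ of them spare columns, and write the last $q$ as $\sqrt\kappa H$.*

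Here $\Sigma\succeq I_p$ and $\Sigma_{jj}\le\kappa$, so $\Sigma\in\mathcal C_\kappa$. For $r\ge2$ all columns have the same variance, and two columns of one group have correlation $1-1/\kappa$. So for $s\ge3$ the failure below is not caused by unequal scaling.

The terms containing $\zeta_1$ and $\zeta_2$ cancel when one column from each group is added. The first lemma shows how short such a sum can be. Its proof combines a second moment estimate with concentration, a device due to Frieze [8].

**Lemma 9.** *Fix $t\in(0,1)$. Suppose that $r=o(n)$ and $n\phi(t)/2\le r\log M$. For $J\in\{1,\dots,M\}^r$ put $Y_J=r^{-1/2}\sum_ig_{iJ_i}$. Then $\min_J\|Y_J\|_2^2\le(t+o(1))n$ with high probability.*

*Proof.* Let $I=n\phi(t)/2$, let $E_J=\{\|Y_J\|_2^2\le nt\}$, and let $Q$ count the events $E_J$ that occur. By Cramér's theorem, $\mathbb EQ=M^re^{-I+o(n)}$.

If $J$ and $J'$ agree in $m$ places, then $Y_J$ and $Y_{J'}$ have correlation $\rho=m/r$. For $\lambda>0$, Markov's inequality gives
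$$\mathbb P(E_J\cap E_{J'})\le e^{\lambda nt}\big[(1+\lambda(1+\rho))(1+\lambda(1-\rho))\big]^{-n/2}.$$
The function $x^{-1}\log(1+x)=\int_0^1(1+ux)^{-1}du$ is convex. Jensen's inequality at the points $\lambda(1\pm\rho)$, with weights $(1\pm\rho)/2$, gives
$$\log(1+\lambda(1+\rho))+\log(1+\lambda(1-\rho))\ge\frac2{1+\rho^2}\log\big(1+\lambda(1+\rho^2)\big).$$
Choose $\lambda(1+\rho^2)=1/t-1$. Since $2/(1+\rho^2)\ge2-\rho$, we obtain
$$\mathbb P(E_J\cap E_{J'})\le e^{-2I/(1+\rho^2)}\le e^{-2I+\rho I}\le e^{-2I}M^m .$$

For independent uniform $J$ and $J'$, the mean of $M^m$ is $(2-1/M)^r$. Hence $\mathbb EQ^2\le2^rM^{2r}e^{-2I}$, and
$$\mathbb P(Q>0)\ge\frac{(\mathbb EQ)^2}{\mathbb EQ^2}\ge e^{-o(n)}.$$
The variable $\min_J\|Y_J\|_2$ is a 1-Lipschitz function of the $g_{ij}$. Concentration therefore forces its mean to be at most $\sqrt{nt}+o(\sqrt n)$. A second use of concentration proves the claim. □

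The second lemma represents a short vector by the columns of $H$. It is a variant of the usual soft thresholding estimate for the width of a descent cone [1].

**Lemma 10.** *Let $H$ be an $n\times q$ standard Gaussian matrix, and let $\xi\in\mathbb R^n$ be independent of $H$. Suppose that $D>0$, $n\to\infty$ and $\limsup n/(q\Psi(D/q))<1$. With high probability there is $d\in\mathbb R^q$ with*
$$Hd=\xi,\qquad\|d\|_1\le(1+o(1))\sqrt{D/n}\,\|\xi\|_2 .$$

*Proof.* Let $\mathcal T$ be the set of unit vectors in the cone $\{(x_0,x)\in\mathbb R\times\mathbb R^q:\|x\|_1\le\sqrt D\,x_0\}$. The minimizer $\tau>0$ of $D\tau^2+qF(\tau)$ satisfies $q\,\mathbb E(|\gamma|-\tau)_+=D\tau$. Gaussian integration by parts gives
$$\tau F(\tau)\le\mathbb E\,|\gamma|(|\gamma|-\tau)_+^2=2\,\mathbb E(|\gamma|-\tau)_+ ,$$
so $qF(\tau)\le2D$.

Put $x_j=\operatorname{sgn}(g_j)(|g_j|-\tau)_+$ and $x_0=\|x\|_1/\sqrt D$. The vector $v=(x_0,x)$ lies in the cone. Hence
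$$\Big(\max_{v'\in\mathcal T}\langle(\gamma,g),v'\rangle\Big)^2\ge2\langle(\gamma,g),v\rangle-\|v\|_2^2=2\gamma x_0+\|x\|_2^2+2\tau\|x\|_1-\frac{\|x\|_1^2}D .$$
We have $\mathbb E\|x\|_1=D\tau$ and $\operatorname{Var}\|x\|_1\le qF(\tau)\le2D$. The maximum has variance at most one. Taking expectations gives $w(\mathcal T)^2\ge q\Psi(D/q)-3$.

Let $G=[g',H]$. By (3.1) applied to $G^{\mathsf T}$, the variable
$$\min_{\|u\|_2=1}\max_{v\in\mathcal T}\langle u,Gv\rangle$$
has mean at least $w(\mathcal T)-\sqrt n\to\infty$. It is 1-Lipschitz in $G$, so it is positive with high probability. On this event no hyperplane strictly separates $0$ from the compact convex set $\{g'+Hx:\|x\|_1\le\sqrt D\}$. Thus $g'=Hd$ for some $d$ with $\|d\|_1\le\sqrt D$.

By rotation invariance, the law of $\min\{\|d\|_1:Hd=\xi\}/\|\xi\|_2$ is the same for every nonzero $\xi$ independent of $H$. Since $\|g'\|_2/\sqrt n\to1$ in probability, the lemma follows. □

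The next theorem shows that neither sample size in Theorem 8 can be lowered.

**Theorem 11.** *Let $2\le s=o(p)$ and $\kappa\ge1$. Let $\Sigma$ be as in Example 1 with $(r,k)=(s-1,1)$, and let $n\le(1-\eta)N_{1-2}$. With high probability there is an $s$-sparse vector $\beta^*\neq0$ with the following property. For $y=X\beta^*$ and $\varepsilon=0$, the vector $\beta^*$ does not solve (1.2), and every minimizer $\hat\beta$ satisfies*
$$\|\hat\beta-\beta^*\|_2\ge\frac{\eta^2}{100}\|\beta^*\|_2. \tag{5.1}$$
*The same statement holds for basis pursuit with $(r,k)=(s,0)$ and $n\le(1-\eta)N_1$. If $\kappa\to\infty$, then $\beta^*$ can be taken to be a deterministic vector.*

*Proof.* We will construct a feasible vector with a smaller penalty than $\beta^*$. It remains feasible when rows are deleted, so we may assume $n=\lfloor(1-\eta)N\rfloor$, where $N=p\Psi(c/p)$. Use $a,b,t_0,t_1$ from Section 2. Note that $q\sim p$ and $\log M\sim\log(p/r)$. Each step below holds with high probability.

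*Step 1. A short sum.* We choose one column from each group so that the indicator vector $v$ of the chosen indices satisfies
$$\|X_\Sigma v\|_2^2\le(t_0+o(1))nr .$$
If $a=0$, then $t_0=1$ and any fixed choice works. If $a>0$, then (2.6) gives $n\phi(t_0)/2=na/2\sim(1-\eta)r\log M$, and Lemma 9 applies.

*Step 2. The unpenalized column.* If $k=0$, put $\xi=X_\Sigma v$. If $k=1$, we choose a spare index $j$ and a real number $\lambda$, and put $\xi=X_\Sigma(v-\lambda e_j)$. We claim that this can be done with
$$\|\xi\|_2^2\le(t_1+o(1))nr. \tag{5.2}$$
If $b=0$, then $t_1=t_0$, and we take $\lambda=0$ and any fixed $j$.

Suppose that $b>0$. Then $k=1$, $r$ is constant, and $nb/2\sim(1-\eta)\log M$ by (2.6). Condition on the groups. The squared sines of the angles between $X_\Sigma v$ and the $M$ spare columns are independent $\mathrm{Beta}(\frac{n-1}2,\frac12)$ variables. Each is at most $e^{-b}$ with probability
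$$e^{-nb/2+o(n)}=M^{-1+\eta+o(1)}.$$
So this occurs for some spare column $j$. Choosing $\lambda$ to make $\xi$ orthogonal to that column gives (5.2).

*Step 3. A cheaper representation.* The vector $\xi$ is independent of $H$. Let $D=(1-\eta/2)c$. By monotonicity and (2.4),
$$q\Psi(D/q)\ge\frac qp\,(1-\eta/2)N .$$
So Lemma 10 applies. Together with (5.2) and $t_1c\sim\kappa r$, it gives a vector $d\in\mathbb R^p$, supported on the last $q$ coordinates, with $X_\Sigma d=\xi$ and
$$\|d\|_1\le(1+o(1))\sqrt{\frac{Dt_1r}\kappa}=(1+o(1))\sqrt{1-\eta/2}\;r\le(1-\eta/5)r. \tag{5.3}$$

*Step 4. The signal.* For the $l_{1-2}$ model, let $K=5/\eta$ and
$$\beta^*=v+Ke_j,\qquad\beta'=d+(K+\lambda)e_j .$$
Then $\beta^*$ is $s$-sparse and $X\beta'=X\beta^*$. By (2.1) and (5.3), $R(\beta')\le\|d\|_1\le(1-\eta/5)r$. On the other hand,
$$R(\beta^*)=r+K-\sqrt{K^2+r}\ge r-\frac r{2K}=(1-\eta/10)r .$$
Thus $\beta^*$ is not a minimizer. If $S$ is its support and $\hat\beta$ is a minimizer, then
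$$\frac{\eta r}{10}\le R(\beta^*)-R(\hat\beta)\le R(\beta^*)-R(\hat\beta_S)\le\sqrt s\,\|\hat\beta-\beta^*\|_2 .$$
Since $r\ge s/2$ and $\|\beta^*\|_2\le K\sqrt s$, this proves (5.1).

For basis pursuit, take $\beta^*=v$ and $\beta'=d$. Then (5.3) gives $\eta s/5\le\|\beta^*\|_1-\|\hat\beta\|_1\le\sqrt s\,\|\hat\beta-\beta^*\|_2$, which implies (5.1).

Finally, if $\kappa\to\infty$, then $c\ge\kappa r$ forces $a=b=0$. In that case $v$ and $j$ were chosen without looking at $X$. □
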